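# The region index of parity games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rabin index of Huth, Kuo and Piterman measures how far the colors of a parity game can be lowered if winning regions and winning strategies must be kept for all ownership structures. We study the *region index*, for which only the winning regions must be kept. Deciding whether it is at most $k$ is in P for $k=0$ but $\Sigma_2^p$-complete for every fixed $k\ge1$, whereas this problem is in coNP for the Rabin index. For fixed $0<\varepsilon<1$, it is $\Sigma_2^p$-hard to tell region index $1$ from region index at least $n^{1-\varepsilon}$, even on $n$-node games whose coloring already attains the Rabin index. The same results hold if ownership is fixed and both the winning regions and the sets of positional winning strategies must be kept. On graphs of out-degree at most two, we show that changing one color at a time while keeping the winning regions for all ownership structures reaches the Rabin index and nothing lower. On these graphs it is still $\Sigma_2^p$-hard to tell region index at most $5$ from region index at least $n^{1-\varepsilon}$.

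## 1 Introduction

A parity game is played by two players on a directed graph whose nodes have owners and colors. The least color seen infinitely often decides the winner. The number of colors reflects how deeply least and greatest fixed points are nested in the winning condition, and solvers commonly try to reduce it before they start [12].

Huth, Kuo and Piterman [1] asked how far such a reduction can go if it does not look at ownership. They call two colorings of a graph equivalent if, for *all* ownership structures, they give the same winning regions *and* the same winning strategies. The Rabin index is the least maximal color of an equivalent coloring. They showed that two colorings are equivalent exactly when they agree on the parity of every simple cycle.

In many applications, model checking among them, one only wants to know who wins where. An example in [1] shows that equal winning regions do not force equal winning strategies, and the weaker requirement is not pursued there. In this paper we ask how many colors it saves, and whether those savings can be found.

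We call the resulting measure the *region index*. We also consider the other way of relaxing the definition in [1], which keeps the requirement on strategies but fixes the ownership structure. This gives the *strategy index*. For fixed $k\geq 1$, the complexity of deciding whether maximal color $k$ suffices turns out to be as follows.

| | keep regions | keep regions and strategies |
|---|---|---|
| given ownership | always possible [1] | **$\Sigma_2^p$-complete** |
| all ownership structures | **$\Sigma_2^p$-complete** | in coNP |

Our results, for graphs with $n$ nodes and any fixed $0<\varepsilon<1$, are these:

- The region index can be $1$ while the Rabin index is linear in $n$, already at out-degree two.
- At out-degree at most two, colorings are equivalent in the sense of [1] iff they are linked by single-node recolorings that each keep the winning regions for all ownership structures. This fails at out-degree three.
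- It is $\Sigma_2^p$-hard to tell whether the region and strategy indices are both $1$ or both equal to the Rabin index, even if the Rabin index is known and is at least $n^{1-\varepsilon}$.
- At out-degree at most two, it is $\Sigma_2^p$-hard to tell region index at most $5$ from region index at least $n^{1-\varepsilon}$.

Thus an NP oracle suffices to compute the Rabin index in polynomial time. It does not suffice to approximate either new index within a factor $n^{1-\varepsilon}$, unless the polynomial hierarchy collapses.

**Outline of paper.** Section 2 fixes notation. Section 3 defines the two indices and compares them with the Rabin index. Section 4 treats single-node recolorings. Section 5 proves the main hardness result, and Section 6 proves its counterpart for out-degree two. Related work is discussed in Section 7, and Section 8 concludes.

## 2 Background

An *arena* is a finite directed graph $(V,E)$ in which every node has a successor. It is *binary* if no node has more than two. A *coloring* is a function $c\colon V\to\mathbb N=\{0,1,\dots\}$, and its *index* $\mu(c)$ is its largest value. An *ownership structure* is a partition $V=V_0\cup V_1$, where either part may be empty. Together these form a *parity game*. The owner of the current node chooses the next one, and player 0 wins the infinite play iff the least color occurring infinitely often is even.

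Strategies are positional throughout: a *strategy* of player $s$ chooses a successor for each node of $V_s$. By positional determinacy [2], $V$ splits into *winning regions* $W_0$ and $W_1$, and each player $s$ has a strategy that wins all plays starting in $W_s$. We call such a strategy *winning*. Whether a given strategy wins from a given node can be checked in polynomial time.

A *cycle* is a closed path, and it is *simple* if it repeats no node. Its *$c$-color* is the least value of $c$ on it, and we call the cycle *$c$-even* or *$c$-odd* accordingly. Every cycle contains a simple cycle of the same color.

A *profile* chooses a successor for every node. From each start node it leads to a simple cycle, and every simple cycle arises in this way. By positional determinacy,

$$u\in W_0\iff\text{player 0 has a strategy such that every profile extending it leads from $u$ to an even cycle.}\tag{1}$$

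Following [1], we write $c\equiv d$ if the colorings $c$ and $d$ give the same winning regions and the same sets of winning strategies for every ownership structure. The *Rabin index* is $\mathsf{RI}(c)=\min\{\mu(d)\mid d\equiv c\}$. We use only one result from [1].

**Proposition 1** ([1, Proposition 1]). *We have $c\equiv d$ iff every simple cycle has the same parity under $c$ and $d$.*

## 3 Region Index

We now drop each of the two requirements in the definition of $\equiv$ in turn.

**Definition 1.** Let $G=(V,V_0,V_1,E,c)$ be a parity game and $d$ a coloring of its arena.

1. We write $c\approx d$ if $c$ and $d$ give the same winning regions for every ownership structure. The *region index* is $\mathsf{WI}(c)=\min\{\mu(d)\mid d\approx c\}$.
2. We write $c\equiv_G d$ if, for the ownership structure of $G$, they give the same winning regions and the same sets of winning strategies. The *strategy index* is $\mathsf{SI}(G)=\min\{\mu(d)\mid d\equiv_G c\}$.

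Both indices are at most $\mathsf{RI}(c)$. As noted in [1], for a given ownership structure one can keep the winning regions by coloring each node with its winner. This does not bound $\mathsf{SI}(G)$, since it may turn losing strategies into winning ones.

For comparison, we record that a large Rabin index has a short certificate. The statement is a simple-cycle version of Wagner's chains [3], and its proof resembles that of [5, Theorem 2.8].

**Proposition 2.** *Let $k\ge1$. Then $\mathsf{RI}(c)\ge k$ iff there are non-empty node sets $U_1\supseteq\dots\supseteq U_k$ such that each $U_j$ is a union of simple cycles whose $c$-colors have the parity of $j$. In particular, deciding whether the Rabin index is at most a given number is in coNP.*

**Proof:** Given such sets and $d\equiv c$, the minimum of $d$ on $U_j$ has the parity of $j$. These minima therefore increase strictly and start at $1$ or above. So $\mu(d)\ge k$.

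Conversely, let $U_0=V$, and let $U_{j+1}$ be the union of the simple cycles inside $U_j$ whose $c$-color has the parity of $j+1$. If $U_k$ is non-empty, we are done. Otherwise put $d(v)=\max\{j\mid v\in U_j\}$, so that $\mu(d)<k$. A simple cycle of $d$-color $j$ lies inside $U_j$ but not inside $U_{j+1}$. Its $c$-color thus has the parity of $j$. Hence $d\equiv c$ and $\mathsf{RI}(c)<k$.

Closing gaps between colors shows $\mathsf{RI}(c)\le|V|$. So a certificate consists of at most $|V|^2$ simple cycles. □

The extra freedom in $\approx$ comes from the fact that a player with a good edge and a bad edge does not care which is which. Let $T$ be a set of nodes of out-degree two. For a profile $\rho$, let $\rho^T$ be the profile that makes the other choice at each node of $T$.

**Lemma 1.** *Suppose that for every profile $\rho$ and node $u$, the $c$-parity of the cycle reached from $u$ under $\rho$ equals the $d$-parity of the cycle reached from $u$ under $\rho^T$. Then $c\approx d$.*

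**Proof:** For any ownership structure, switching the choices at $T$ permutes the strategies of each player. Now apply (1). □

**Proposition 3.** *For each $m\ge1$ there is a binary arena with $4m+1$ nodes and a coloring $c$ with $\mathsf{WI}(c)\le1$ and $\mathsf{RI}(c)\ge m$.*

**Proof:** Take a simple cycle $v_1,\dots,v_{m+1}$. For each $i\le m$, add three nodes $z_i,\alpha_i,\beta_i$ and the edges
$$v_i\to z_i,\qquad z_i\to\alpha_i\to v_{i+1},\qquad z_i\to\beta_i\to v_1 .$$
Let $c(\alpha_i)=i$ and $c(\beta_i)=i+1$, and let $c$ be $2m+1$ elsewhere. Let $d$ be $0$ on all $\alpha_i$ and $1$ elsewhere.

Every cycle contains $v_1$, so each profile has exactly one cycle. If that cycle visits no $z_i$, it is odd under both colorings. Otherwise let $z_i$ be the first such node after $v_1$. If the profile chooses $\alpha_i$, the cycle has $c$-color $i$ and $d$-color $0$. If it chooses $\beta_i$, these colors are $i+1$ and $1$. Choices at $z$-nodes do not affect which of them is visited first. So Lemma 1 applies with $T=\{z_i\mid i\text{ odd}\}$, and $c\approx d$.

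The simple cycle that takes exactly the detours through $\alpha_j,\dots,\alpha_m$ has $c$-color $j$. The node sets of these cycles are nested, so Proposition 2 gives $\mathsf{RI}(c)\ge m$. □

## 4 Recoloring One Node at a Time

A natural way to look for such savings is local search. Call a change from $c$ to $c'$ a *safe step* if $c\approx c'$ and the two colorings differ in at most one node. We show that on binary arenas safe steps generate exactly $\equiv$. The first of two lemmas holds for all arenas.

**Lemma 2.** *If $c\equiv d$, then at most $2|V|$ safe steps lead from $c$ to $d$.*

**Proof:** List the nodes by ascending $d$-color. Let $c_t$ agree with $\min(c,d)$ on the first $t$ nodes and with $c$ on the rest.

Consider a simple cycle. If it contains none of the first $t$ nodes, its $c_t$-color is its $c$-color. Otherwise one of these nodes attains its $d$-color, and so its $c_t$-color is the smaller of its $c$-color and its $d$-color. In both cases its parity is unchanged, so $c_t\equiv c$.

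Thus $|V|$ safe steps lead from $c$ to $\min(c,d)$. The same holds for $d$, and safe steps are reversible. □

The second lemma is an instance of a counting identity for lopsided sets (see Section 7). We give a direct proof.

**Lemma 3.** *Let $u$ be a node of a colored binary arena, and let $X$ be the set of nodes of out-degree two. The number of ways to assign owners to $X$ so that player 0 wins $u$ equals the number of profiles that lead from $u$ to an even cycle.*

**Proof:** We use induction on $|X|$, the case $X=\emptyset$ being clear. Pick $v\in X$, and form two arenas by deleting one or the other edge out of $v$. Fix owners for $X\setminus\{v\}$, and let $f',f''\in\{0,1\}$ indicate whether player 0 wins $u$ in these two arenas.

By positional determinacy, the owner of $v$ wins $u$ in the original arena iff that player wins $u$ in one of the two smaller ones. So the indicator for player 0 is $\max(f',f'')$ if she owns $v$, and $\min(f',f'')$ if she does not. These add up to $f'+f''$. Sum over the owners of $X\setminus\{v\}$ and apply the induction hypothesis to both smaller arenas. □

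**Theorem 1.** *On a binary arena, $c\equiv d$ iff a sequence of safe steps leads from $c$ to $d$. In particular, the least index reachable from $c$ by safe steps is $\mathsf{RI}(c)$.*

**Proof:** By Lemma 2, it remains to show that a safe step between $c$ and $c'$ implies $c\equiv c'$. Say they differ at $v$, with $c'(v)<c(v)$. Every cycle whose color changes receives color $c'(v)$. So all changes of parity go in the same direction.

Fix a node $u$. Of the set of profiles leading from $u$ to a $c$-even cycle and the corresponding set for $c'$, one therefore contains the other. By $c\approx c'$ and Lemma 3 they have the same size, so they are equal. As $u$ was arbitrary, no simple cycle changes parity. □

On the arenas of Proposition 3, local search thus cannot get below index $m$, although index $1$ is possible.

The degree bound in Theorem 1 is needed. Let $v$ have a self-loop and edges to two further nodes, colored $0$ and $1$, that have only self-loops. The owner of $v$ wins it whatever its color. So a safe step can change the parity of the loop at $v$.

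## 5 Complexity

We now turn to the decision problems for the two indices. Let $\varphi$ be a CNF formula, some of whose variables $x_1,\dots,x_p$ are distinguished. An assignment $\xi$ to these variables is *blocking* if it does not extend to a satisfying assignment of $\varphi$. Deciding whether a blocking assignment exists is $\Sigma_2^p$-complete [9]. We may assume that $p\ge1$, that there is a clause, and that no clause is empty.

We encode $\varphi$ by paths with forbidden pairs, as in [10]. Form a sequence of *layers* of *positions*, each position labeled by a literal. For $j\le p$, layer $j$ has two positions, labeled $x_j$ and $\neg x_j$. After these comes one layer for each clause, with one position for each of its literals.

A *clash* is a pair of positions in different layers with complementary labels. A *selection* picks one position in each layer, and its first $p$ labels *spell* an assignment to $x_1,\dots,x_p$. A selection without a clash gives a consistent set of literals that meets every clause. Hence

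$$\xi\text{ is blocking}\iff\text{every selection that spells $\xi$ contains a clash.}\tag{2}$$

The *track* is a graph whose nodes are the positions, a *junction* $w_j$ for each $j\le p$, and a *literal relay* $a_\ell$ for each literal $\ell$ over $x_1,\dots,x_p$. It has the following edges.

- For $j\le p$, the position labeled $\ell$ in layer $j$ has an edge to $a_\ell$, and $a_\ell$ has an edge to $w_j$. The junction $w_j$ has edges to all positions of layer $j+1$.
- Each position of a clause layer has edges to all positions of the next layer, if there is one.

Paths from the first to the last layer correspond to selections.

**The skeleton.** Let $L\ge1$. The graph $K$ has *hubs* $r_1,\dots,r_{L+1}$ and consists of $L$ *blocks*. Block $i$ contains $r_i$, $r_{i+1}$ and its own copy of the track. Hubs, positions and junctions are called *stations*. Block $i$ also has:

- edges from $r_{i+1}$ to the first layer and from the last layer to $r_{i+1}$, so that every selection gives a *track cycle*;
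- for each clash $\{u,v\}$, two *clash relays* $b_{uv},b_{vu}$ and the *clash cycle* $u,b_{uv},v,b_{vu}$;
- the *hub cycles* $r_i,v$ for each position $v$ and for $v=r_{i+1}$;
- the *hub cycles* $r_i,a_\ell,w_j$ for each $j\le p$ and $\ell\in\{x_j,\neg x_j\}$.

Note that there is no edge from $r_i$ to $w_j$. Consecutive blocks share only a hub, so every simple cycle lies in one block.

The coloring $c$ gives color $1$ to clash relays, $2i-1$ to $r_i$ for $i\le L$, and $2L$ to $r_{L+1}$. All other nodes of block $i$ get color $2i$. So clash cycles and hub cycles are $c$-odd, track cycles are $c$-even, and $\mu(c)=2L$.

**The game.** We split each station into a *gate*, which takes over its incoming edges, and a *body*, which takes over its outgoing edges. Both inherit its color, and the gate has an edge to the body. We add a node $\top$ of color $0$ with only a self-loop, and an edge to $\top$ from every gate and every body. In the game $G$, player 0 owns exactly the gates.

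Any coloring of this arena induces one of $K$, in which a station gets the smaller color of its two halves. Apart from the loop at $\top$, the cycles of the arena then correspond to those of $K$, with the same colors. For a set $S$ of stations, let $K[S]$ be the subgraph of $K$ induced by $S$ and all relays.

The next lemma lets us treat both equivalences at once.

**Lemma 4.** *Let $d$ be a coloring of this arena.*

1. *If $d\approx c$ or $d\equiv_G c$, then each $K[S]$ contains a $c$-odd cycle iff it contains a $d$-odd cycle.*
2. *Suppose that $d(\top)$ is even and that, within each $K[S]$, every $c$-odd cycle shares a node with a $d$-odd cycle and vice versa. Then $d\approx c$ and $d\equiv_G c$.*

**Proof:** In part 1, $d(\top)$ is even as well, since player 0 wins $\top$. So the following observations apply to both $c$ and $d$.

Fix an ownership structure, and call a gate or body *closed* if player 0 owns it. She wins from closed nodes by moving to $\top$, and she has no other choices. So player 1 wins a node iff he can reach an odd cycle from it, with both path and cycle avoiding closed nodes. The odd cycles that avoid closed nodes are those of $K[S]$, where $S$ is the set of stations with no closed half. In particular, $W_1\neq\emptyset$ iff $K[S]$ has an odd cycle.

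Every $S$ arises from some ownership structure, which proves part 1 for $\approx$. Under the assumption of part 2, player 1 can reach a $c$-odd cycle in this way iff he can reach a $d$-odd one. So $d\approx c$.

In $G$, every cycle other than the loop at $\top$ contains a gate, so $W_0=V$. All strategies of player 1 are thus vacuously winning. A strategy of player 0 is determined by the set $S$ of stations whose gate it sends to the body. It is winning iff $K[S]$ has no odd cycle. This proves both parts for $\equiv_G$. □

**Lemma 5.** *If $\varphi$ has a blocking assignment, then $\mathsf{WI}(c)\le1$ and $\mathsf{SI}(G)\le1$.*

**Proof:** Let $\xi$ be blocking. Let $d$ be $0$ on $\top$ and on all relays $a_\ell$ with $\ell$ false under $\xi$, and $1$ elsewhere. We verify the assumption of Lemma 4(2) for a set $S$.

Let $C$ be a $c$-odd cycle of $K[S]$. If $C$ contains a clash relay, then the whole clash cycle lies in $K[S]$, and it is $d$-odd. Otherwise the least color of $C$ is attained at a hub $r_i$ with $i\le L$. All successors of $r_i$ in block $i-1$ have smaller colors, so $C$ leaves $r_i$ within block $i$. There are two cases.

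- If $C$ moves to a station $v$, then $r_i,v$ is a $d$-odd cycle of $K[S]$.
- If $C$ moves through a literal relay to $w_j$, then $r_i,a_\ell,w_j$ is a $d$-odd cycle of $K[S]$, where $\ell\in\{x_j,\neg x_j\}$ is the literal that is true under $\xi$.

Now let $C$ be a $d$-odd cycle of $K[S]$, which we may take to be simple. If $C$ is $c$-odd, we are done. Otherwise it has $c$-color $2i$ for some $i$. It then lies in block $i$ and avoids $r_i$ and all clash relays, so it is a track cycle. As it is $d$-odd, its selection spells $\xi$. By (2) this selection contains a clash. The corresponding clash cycle lies in $K[S]$, is $c$-odd, and meets $C$. □

**Lemma 6.** *We always have $\mathsf{RI}(c)=2L$. If $\varphi$ has no blocking assignment, then also $\mathsf{WI}(c)=\mathsf{SI}(G)=2L$.*

**Proof:** Suppose there is no blocking assignment, and let $d\approx c$ or $d\equiv_G c$. Fix a block $i$. We use Lemma 4(1) three times.

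First, let $v$ be a position or $r_{i+1}$. The only simple cycle of $K[\{r_i,v\}]$ is the hub cycle $r_i,v$. So this cycle is $d$-odd.

Second, the only simple cycles of $K[\{r_i,w_j\}]$ are the two hub cycles through $w_j$. So one of them, say $r_i,a_{\ell_j},w_j$, is $d$-odd.

Third, the assignment making $\ell_1,\dots,\ell_p$ true is not blocking, so some selection without a clash spells it. Let $C$ be its track cycle and $S$ the set of stations on $C$. Then $C$ is the only simple cycle of $K[S]$. So its $d$-color $e_i$ is even.

By the first two steps, every node of $C$ lies on a $d$-odd hub cycle consisting of $r_i$ and nodes of $C$. Apply this to a node of color $e_i$. It follows that $d(r_i)$ is odd and
$$d(r_i)<e_i\le d(r_{i+1}).$$
So $e_1<\dots<e_L$ are positive even numbers, and $\mu(d)\ge2L=\mu(c)$.

Finally, let $\varphi$ be arbitrary and $d\equiv c$. By Proposition 1, all hub cycles are $d$-odd and all track cycles are $d$-even. The previous paragraph then applies with any track cycle in each block. □

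**Theorem 2.**

1. *Deciding $\mathsf{WI}(c)\le k$ and deciding $\mathsf{SI}(G)\le k$ are in P for $k=0$, and are $\Sigma_2^p$-complete for every fixed $k\ge1$.*
2. *Fix $0<\varepsilon<1$. For games $G$ with $n$ nodes whose coloring satisfies $\mathsf{RI}(c)=\mu(c)\ge n^{1-\varepsilon}$, it is $\Sigma_2^p$-hard to distinguish $\mathsf{WI}(c)=\mathsf{SI}(G)=1$ from $\mathsf{WI}(c)=\mathsf{SI}(G)=\mu(c)$.*

**Proof:** **1.** If there is no $c$-odd cycle, then $c\equiv0$ and both indices are $0$. Suppose there is a $c$-odd simple cycle. Player 1 wins on it if he owns all nodes, so $c\not\approx0$. A strategy of player 0 in $G$ that follows this cycle does not win everywhere, so $c\not\equiv_G0$. The case $k=0$ thus amounts to detecting odd cycles, which is in P.

For membership in $\Sigma_2^p$, guess $d$ with $\mu(d)\le k$. It suffices to see that inequivalence is in NP. A witness for $c\not\approx d$ is an ownership structure, a node, and strategies showing that its winners differ. A witness for $c\not\equiv_G d$ consists of the winning regions and a pair of winning strategies for each coloring. If the regions agree, it also contains a strategy that is winning for just one of the colorings.

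Hardness follows from Lemmas 5 and 6 with $L=k$.

**2.** Let $N$ be the number of nodes of our game for $L=1$, and take $L=N^{\lceil1/\varepsilon\rceil}$. The game can be built in polynomial time and has $n\le NL\le L^{1+\varepsilon}$ nodes. So $2L\ge n^{1-\varepsilon}$. It contains odd cycles, so neither index is $0$. Now apply Lemmas 5 and 6. □

## 6 Complexity for Binary Arenas

The coloring in Lemma 5 makes some even cycles odd, and nearby odd cycles hide this change. On a binary arena, Lemma 3 requires all changes of parity to cancel exactly. We therefore need another reduction. It chooses the assignment by means of Lemma 1, and it excludes clashes by the switches of Fortune, Hopcroft and Wyllie [11].

**The skeleton.** Again there are hubs $r_1,\dots,r_{L+1}$, and block $i$ contains $r_i$, $r_{i+1}$ and a copy of the track. The hub $r_{L+1}$ also has a self-loop, which belongs to no block. Number the clashes $1,\dots,m$. Block $i$ is completed as follows.

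- After each junction $w_j$ we insert a node $u_j$, which takes over the edges to layer $j+1$.
- We add nodes $f_0,\dots,f_m$ and $g_0,\dots,g_m$, with edges $g_0\to r_{i+1}\to f_0$. There are edges from $f_m$ to the first layer and from the last layer to $g_m$.
- For clash number $k$ we add a *switch*. This is a directed cycle $y_0,\dots,y_5$ with the further edges
$$f_{k-1}\to y_0,y_3,\qquad y_1,y_4\to f_k,\qquad g_k\to y_2,y_5,\qquad y_0,y_3\to g_{k-1}.$$
Its edges $y_1\to y_2$ and $y_4\to y_5$ are its *channels*, one for each position of the clash.
- We stretch each position into a path that begins at a new node, runs through all channels of that position in turn, and ends at a new node.
- We add nodes $q$ and $o$ and *heads* $h_1,\dots,h_p$, with edges
$$r_i\to q\to r_i,\qquad g_m\to q\to o\to h_j,\qquad w_j\to h_j,\qquad h_j\to a_{x_j},a_{\neg x_j}.$$

The two cycles $h_j,a_\ell,w_j$ are the *triangles* of $x_j$. The nodes $f_k$, $g_k$ and the switch nodes form the *stack* of the block. As before, blocks meet only in hubs, so no simple cycle uses two blocks.

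The next lemma is the argument of [11], adapted to this graph.

**Lemma 7.** *A simple cycle of block $i$ through $r_{i+1}$ is of one of two kinds:*

1. *it consists of $r_{i+1}$ and stack nodes; or*
2. *it runs from $f_m$ to $g_m$ along the track path of a selection without a clash, and returns through stack nodes and $r_{i+1}$.*

*Every selection without a clash occurs in a cycle of the second kind.*

**Proof:** Suppose the cycle has a segment from $g_{k-1}$ through $r_{i+1}$ to $f_{k-1}$ that otherwise uses only stack nodes. This holds for $k=1$. If $k\le m$, then by symmetry we may assume that $f_{k-1}$ is followed by node $y_0$ of switch $k$.

If $y_0$ is followed by $g_{k-1}$, the cycle is of the first kind. Otherwise $y_0$ is followed by $y_1$. Then $g_{k-1}$ is preceded by $y_3$, and $y_3$ by $y_2$.

If $y_1$ is followed by $y_2$, the cycle is again of the first kind. Otherwise $y_1$ is followed by $f_k$, and $y_2$ is preceded by $g_k$. The segment then extends to one from $g_k$ to $f_k$. It occupies $y_0$, $y_3$ and one channel of the switch.

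If the cycle is not of the first kind, we obtain a segment from $g_m$ to $f_m$. The rest of the cycle starts along the track and can only enter free channels. It cannot leave the track there, because all nodes $f_k$, $y_0$ and $y_3$ are occupied. Nor can it move from $w_j$ to $h_j$, as this leads back to $w_j$. So it follows a selection. It uses at most one channel of each switch, so that selection has no clash.

Conversely, a selection without a clash leaves a channel of each switch unused. If this is $y_1\to y_2$, use the paths $f_{k-1},y_0,y_1,f_k$ and $g_k,y_2,y_3,g_{k-1}$. Otherwise use their symmetric counterparts. These paths complete the cycle. □

**The arena.** Hubs, heads, literal relays, junctions and the nodes $q$ have out-degree at most two. Call all other nodes *plain*. We add a node $\bot$ with only a self-loop. We replace each plain node $v$, with successors $z_1,\dots,z_\delta$, by a *ladder*. It has nodes $v_t,v_t',v_t''$ for $1\le t\le\delta$, and edges
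$$v_t\to v_{t+1}\ \ (t<\delta),\qquad v_t\to v_t',\qquad v_t'\to\bot,\ v_t'',\qquad v_t''\to v_1,\ z_t .$$
Edges into $v$ now end at $v_1$. The resulting arena is binary.

A simple path through this ladder to $z_t$ uses the nodes $v_1,\dots,v_t,v_t',v_t''$. The same nodes form a cycle, which we call a *ladder loop*. The simple cycles of the arena are the ladder loops, the loop at $\bot$, and the simple cycles of the skeleton routed through the ladders.

We use two colorings. For $c$, truth of literals refers to the assignment making all $x_j$ true. For $d_\xi$, it refers to a given assignment $\xi$. The column for $r_i$ covers all $i\le L+1$.

| node (of block $i$) | $a_\ell$, $\ell$ false | $r_i$ | $q$ | $h_j$ | $a_\ell$, $\ell$ true | all others |
|---|---|---|---|---|---|---|
| $c$ | $0$ | $4i-3$ | $4i-2$ | $4i-1$ | $4i$ | $4L+1$ |
| $d_\xi$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ |

**Lemma 8.** *If $\xi$ is blocking, then $c\approx d_\xi$.*

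**Proof:** Self-loops and ladder loops are odd under both colorings. Every other simple cycle lies in some block $i$, and one of the following cases applies.

1. It contains $r_i$. Then it is $r_i,q$, which is odd under both colorings.
2. It contains $r_{i+1}$. By Lemma 7 it avoids $q$ and all heads. If it is of the first kind, it is odd under both colorings. If it is of the second kind, its $c$-color is $0$ or $4i$. By (2) its selection does not spell $\xi$, so its $d_\xi$-color is $0$.
3. It contains $q$ but no hub. Then it is even under both colorings.
4. It avoids hubs, $q$ and heads. Under both colorings it is even iff it contains a literal relay.
5. It avoids hubs and $q$ but contains a head $h_j$. Then it enters $h_j$ from $w_j$, so it is a triangle. Under either coloring it is even iff its literal is false in the respective assignment.

Let $T$ consist of the heads $h_j$, in all blocks, for which $\xi$ makes $x_j$ false. Both successors of $h_j$ lead straight to $w_j$. So passing from $\rho$ to $\rho^T$ changes a play only by exchanging the relay after each visit to $T$.

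Cycles without a head are unaffected, and a cycle in case 3 stays in case 3. A triangle is exchanged for its twin exactly when the two assignments disagree on its variable. So Lemma 1 applies. □

**Lemma 9.** *If $\varphi$ has no blocking assignment, then $\mathsf{WI}(c)\ge2L+1$.*

**Proof:** Let $d\approx c$. We use the following observation throughout. If a ladder node $v_t$ or $v_t'$ is not on a cycle $C$, then its direct path to $\bot$ meets no ladder node of $C$.

**1.** *The self-loops, the ladder loops and the cycles $r_i,q$ are $d$-odd.* This is clear for the loop at $\bot$. Let $C$ be any other of these cycles, and let player 0 own exactly its nodes.

Any move off $C$ lets player 1 reach $\bot$ without returning to $C$. If the move ends at $\bot$ or in a ladder, this is the observation above. Otherwise it leaves a ladder loop, and player 1 continues to a different ladder: from a head or relay to that of $u_j$, from $q$ to that of $o$, and from a hub to that of $f_0$.

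As $C$ is $c$-odd, player 0 loses on $C$ under $c$, and hence under $d$. So $C$ is $d$-odd.

**2.** *In each block, some triangle of each $x_j$ is $d$-odd.* Let player 0 own only $w_j$. Under $c$ she loses $w_j$, since player 1 moves from $h_j$ to $a_{x_j}$ and from the ladder of $u_j$ to $\bot$. If both triangles were $d$-even, she would win $w_j$ under $d$ by moving to $h_j$.

Now fix a block $i$, and let $\ell_j$ be the literal of a $d$-odd triangle of $x_j$. Some selection without a clash spells $\ell_1,\dots,\ell_p$. Let $C_0$ be a cycle for it as in Lemma 7. For $1\le j\le p$, let $C_j$ be the simple cycle that runs through $q,o,h_j,a_{\ell_j},w_j$, follows $C_0$ to $g_m$, and returns to $q$. We view these as cycles of the arena. All of them contain $w_p$.

**3.** *The cycles $C_0,\dots,C_p$ are $d$-even.* Let $C$ be one of them, and let player 0 own exactly those of its nodes that are not heads. Under $c$ she wins $w_p$ by following $C$. Indeed, $C_0$ is $c$-even. On $C_j$, player 1 can only vary the relay after $h_j$, and the least color remains $0$ or $4i-2$. So she has a strategy $\sigma$ that wins $w_p$ under $d$.

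Let player 1 answer as follows. He moves from each head $h_j$ of block $i$ to $a_{\ell_j}$, and from $r_i$ to the node $q$ of block $i$. From any node $q$ not on $C$, in any block, he moves to the ladder of $o$. From ladder nodes $v_t,v_t'$ not on $C$ he goes directly to $\bot$.

Suppose the resulting play from $w_p$ deviates from $C$. After its first deviation it ends in a self-loop, a ladder loop, the cycle $r_i,q$, or one of the chosen triangles. All of these are $d$-odd, contrary to the choice of $\sigma$. So the play follows $C$, and $C$ is $d$-even.

**4.** *If $d(r_{i+1})$ is odd, then $d(r_i)$ is odd and $d(r_i)<d(r_{i+1})$.* Let $H$ be the set of nodes on $C_0,\dots,C_p$, and let $v\in H$ have the least $d$-color. By step 3, $d(v)$ is even. So $v\ne r_{i+1}$, and $v$ lies on no $d$-odd cycle inside $H$.

Every ladder node of $H$ lies on a ladder loop inside $H$. Every head, relay and junction of $H$ lies on a chosen triangle inside $H$. This leaves $v=q$. As the cycle $r_i,q$ is $d$-odd, $d(r_i)$ is odd and $d(r_i)<d(q)<d(r_{i+1})$.

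By step 1, $d(r_{L+1})$ is odd. Applying step 4 for $i=L,\dots,1$ yields $L+1$ distinct odd colors. So $\mu(d)\ge2L+1$. □

**Theorem 3.** *On binary arenas, deciding $\mathsf{WI}(c)\le k$ is $\Sigma_2^p$-complete for every fixed $k\ge5$. For fixed $0<\varepsilon<1$, it is $\Sigma_2^p$-hard to distinguish $\mathsf{WI}(c)\le5$ from $\mathsf{WI}(c)\ge n^{1-\varepsilon}$ on binary arenas with $n$ nodes.*

**Proof:** Membership was shown in Theorem 2. Hardness follows from Lemmas 8 and 9. For the first claim take $L=k$. For the second, let $N$ be the size of the arena for $L=1$, and take $L=N^{\lceil1/\varepsilon\rceil}+\lceil 6^{1/(1-\varepsilon)}\rceil$. Then $L\le n\le L^{1+\varepsilon}$, so $5<n^{1-\varepsilon}\le L$. □

## 7 Related work

The Rabin index of $\omega$-languages goes back to Wagner [3]. Carton and Maceiras [4] compute it in polynomial time for deterministic parity automata, where all cycles must keep their parity. The closest work to ours is [1], which passes to games and simple cycles, and which relates the Rabin index to the NP-complete problem of finding a simple cycle through two nodes. The hardness in Theorem 2 has a different source, since the Rabin index of our instances is known in advance. We know of no earlier complexity results for the region index or the strategy index.

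We proved Proposition 2 directly because the algorithm `rabin`, as it appears in [1], does not always attain the Rabin index. Take a self-loop at $u$ and the cycles $u,u',v$ and $v,w$, where $u,u',v,w$ have colors $3,3,2,1$. The algorithm changes no color. Yet giving $u'$ color $0$ and all other nodes color $1$ keeps the parity of all three simple cycles. Proposition 1 is not affected by this.

Loho, Maat and Skomra [5] study which sign patterns on simple cycles come from weights or priorities. They prove coNP-completeness of realizability problems and NP-completeness of distinguishing patterns. Their patterns correspond to classes of $\equiv$. Our problems allow a choice among different patterns, and that choice supplies the outer quantifier in our reductions.

On a binary arena, positional determinacy for all ownership structures says that the profiles won by player 0 from a given node form a lopsided, or ample, set in the sense of Lawrence [6]. Lemma 3 then expresses the known fact that such a set has as many elements as it has shattered sets of coordinates [7]. Chepoi and Maat [8] show that winning strategies in games on graphs form ample sets. Our contribution here is the consequence for recoloring in Theorem 1.

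Polynomial-time algorithms for parity games have recently been announced; see [13] and the references there. Our proofs do not use them. Our lower bounds also do not rest on any difficulty in solving games: for each ownership structure, the arena of Section 5 is solved by a search for reachable odd cycles.

## 8 Conclusions

We asked how many colors a parity game needs if only its winning regions must be kept for all ownership structures. This number can be constant when the Rabin index is linear. Deciding whether the region index is at most a fixed $k\ge1$ is $\Sigma_2^p$-complete, and the problem stays hard across a gap from $1$ to $n^{1-\varepsilon}$. The same is true of the strategy index. So neither index has lower-bound certificates like those of Proposition 2, unless the polynomial hierarchy collapses.

On binary arenas, the equivalence classes of [1] are exactly the connected components of the classes of $\approx$ under single-node recolorings. Local search cannot leave its component, and optimizing over all components is $\Sigma_2^p$-hard.

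For binary arenas our hardness result needs $k\ge5$. The exact complexity for $1\le k\le4$ remains open, as does that of the strategy index on such arenas.

## References

[1] M. Huth, J. H.-P. Kuo and N. Piterman. The Rabin index of parity games. *GandALF 2013*. arXiv:1307.4466.

[2] E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS 1991*.

[3] K. Wagner. On ω-regular sets. *Information and Control* 43, 1979.

[4] O. Carton and R. Maceiras. Computing the Rabin index of a parity automaton. *RAIRO Theoretical Informatics and Applications* 33(6), 1999.

[5] G. Loho, M. Maat and M. Skomra. Cycle patterns and mean payoff games. arXiv:2503.17294, 2025.

[6] J. Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific Journal of Mathematics* 104, 1983.

[7] H.-J. Bandelt, V. Chepoi, A. Dress and J. Koolen. Combinatorics of lopsided sets. *European Journal of Combinatorics* 27, 2006.

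[8] V. Chepoi and M. Maat. Ample sets in Cartesian products. arXiv:2607.04014, 2026.

[9] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.

[10] H. N. Gabow, S. N. Maheshwari and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2(3), 1976.

[11] S. Fortune, J. Hopcroft and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10, 1980.

[12] O. Friedmann and M. Lange. Solving parity games in practice. *ATVA 2009*.

[13] C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
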